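# How Many Eigenvectors Does It Take to Separate Two Communities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community detection criterion can be maximized approximately by projecting the cube of label vectors onto $m$ leading eigenvectors of the network and searching over the extreme points. We ask how large $m$ must be for the true labels to be among these extreme points. For two-community block models, with or without degree correction, at any fixed signal-to-noise ratio and with expected degree at least $n^{\varepsilon}$, we prove a sharp threshold at $m=\alpha_* n$ and determine $\alpha_*$. Below the threshold, every extreme point misclassifies a positive fraction of the nodes. As the signal grows, the number of eigenvectors required is $\mathrm e=2.718\ldots$ times the number of nodes misclassified with two eigenvectors, whatever the community proportions and the degree distribution. The proof uses a second result: the $\ell_1$ and $\ell_2$ norms are equivalent on the span of any fixed fraction, less than one, of the leading eigenvectors. This equivalence fails when the degree is $n^{o(1)}$.

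*Keywords:* community detection, stochastic block model, linear separability, zonotope, delocalization.

## 1. Introduction

Many methods for finding communities maximize a criterion, such as modularity or a block model likelihood, over assignments of labels to the $n$ nodes. There are exponentially many assignments, so the search has to be restricted. Le, Levina and Vershynin [19] proposed a restriction that does not depend on the criterion. Let $U_m$ be the $m\times n$ matrix whose rows are the leading eigenvectors of the network. They search over the set $\mathcal E_m$ of vectors $e\in\{-1,1\}^n$ for which $U_me$ is an extreme point of $U_m[-1,1]^n$. For several criteria, they show that $m=2$ gives a consistent estimate of the true label vector $c$ when the signal is strong.

The restriction may discard $c$ itself. Since $\mathcal E_n$ contains every label vector, it is natural to ask at which dimension $c$ enters $\mathcal E_m$. This is the dimension at which the two communities become linearly separable in the spectral embedding.

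The answer is known in two extreme situations. In the balanced block model with logarithmic degrees, above the exact recovery threshold, the signs of the second eigenvector give $c$, so $m=2$ suffices [1]; see also [11]. If the labels are fair coin tosses independent of the network, and the embedded nodes are in general position, Cover's theorem [9] gives $m\approx n/2$. Separability thresholds with informative features are known for independent Gaussian observations [7, 10]. The columns of $U_m$, however, are dependent and non-Gaussian, and almost all the eigenvectors involved belong to the bulk of the spectrum.

We determine the threshold for every fixed signal-to-noise ratio, allowing unequal communities and heterogeneous degrees. The proof has two parts. We first construct a vector that has the signs of $c$ at almost every node. It lies in the leading eigenspace above the threshold, and in its orthogonal complement below the threshold. We then show that neither space contains a vector concentrated on few nodes, which turns these approximate statements into exact ones.

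Section 2 states the results for a general random matrix. Section 3 applies them to block models and compares them with earlier work, and Section 4 gives some values of the threshold. Proofs are in the Appendix.

## 2. A general threshold for extreme points of the projected cube

We write $\|\cdot\|$ for the Euclidean, spectral and $L^2$ norms, and "whp" for "with probability tending to one". The standard normal density and distribution function are $\varphi$ and $\Phi$.

Let $c\in\{-1,1\}^n$ and $\theta\in[1/\xi,\xi]^n$ be deterministic, with $\xi\ge1$ fixed. Assume that the empirical distribution of $(c_i,\theta_i)$ converges to the law of an independent pair $(\mathsf c,\Theta)$, where $\mathbb E\Theta=1$, $\mathbb P(\mathsf c=1)=\pi_1>0$ and $\mathbb P(\mathsf c=-1)=\pi_2>0$. Let $\bar c_i$ equal $\sqrt{\pi_2/\pi_1}$ if $c_i=1$ and $-\sqrt{\pi_1/\pi_2}$ otherwise. Put
$$w_i=\sqrt{\theta_i},\qquad x_i=w_i\bar c_i .$$
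The corresponding limit variables $\mathsf w,\mathsf x$ are orthonormal in $L^2$.

We consider a symmetric random matrix
$$M=W+\frac{\mu}{n}xx^T+\beta\,\hat w\hat w^T+E,$$
where $\mu\ge0$ is a fixed signal-to-noise ratio, under the following assumptions.

**(1)** $W$ is symmetric, with zero diagonal and independent centered entries above the diagonal. For some $d=d_n$ with $d/\log n\to\infty$,
$$\max_{i\ne j}|n\mathbb EW_{ij}^2-1|\to0,\qquad |W_{ij}|\le d^{-1/2},\qquad \mathbb E|W_{ij}|\le C\sqrt d/n .$$

**(2)** $\|\hat w\|=1$, and $\beta\to\infty$, $\|\hat w-w/\sqrt n\|\to0$, $\|E\|\to0$ in probability. These quantities may depend on $W$.

**(3)** $d\ge n^\varepsilon$ for some fixed $\varepsilon>0$.

Let $u_1,u_2,\ldots$ be orthonormal eigenvectors of $M$, in decreasing order of eigenvalues. Let $U_m$ have rows $u_1,\ldots,u_m$, and let $V_m$ be their span.

The threshold is the intersection of two curves. The first describes how much of the signal the leading eigenvectors contain. Let $\rho$ be the semicircle law on $[-2,2]$, and define $\tau_\alpha$ by $\rho((\tau_\alpha,\infty))=\alpha$. Put
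$$\nu(dt)=\frac{\rho(dt)}{1+\mu^2-\mu t}+1_{\{\mu>1\}}(1-\mu^{-2})\,\delta_{\mu+1/\mu}(dt),\qquad Q_\mu(\alpha)=\nu((\tau_\alpha,\infty)).$$

The second curve describes how much of the signal separation requires. For $Z\sim N(0,1)$ independent of $(\mathsf c,\mathsf w)$, let
$$S=Z+b\mathsf w+v\mathsf x,\qquad S_+=S\,1_{\{\mathsf cS>0\}},\qquad S_-=-S\,1_{\{\mathsf cS<0\}}. \tag{2.1}$$
For each $v\ge0$, choose $b$ so that $\mathbb E[\mathsf wS_-]=0$, and put
$$\alpha(v)=\mathbb P(\mathsf cS<0),\qquad a_\pm=\mathbb E[\mathsf xS_\pm]>0,\qquad q(v)=\frac{\alpha a_+}{\alpha a_++(1-\alpha)a_-}.$$
We define $\alpha_*=\alpha_*(\mu)$ to be $\alpha(v)$, where $v\ge0$ solves
$$q(v)=Q_\mu(\alpha(v)). \tag{2.2}$$
Appendix A shows that $b$ is unique, that (2.2) has a root, and that all roots give the same $\alpha_*$.

**Theorem 2.1.** *Assume (1)–(3). For every $\eta>0$ there is $\delta>0$ such that the following hold whp.*

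*(a) For all $m\ge(\alpha_*+\eta)n$, some $z\in V_m$ has $c_iz_i>0$ for every $i$. Hence $c\in\mathcal E_m$.*

*(b) For all $m\le(\alpha_*-\eta)n$, every nonzero $z\in V_m$ has $c_iz_i<0$ for at least $\delta n$ indices. Hence every $e\in\mathcal E_m$ differs from $c$ in at least $\delta n$ coordinates.*

Part (b) limits the extreme point method for every choice of criterion. Part (a) says that $c$ is a candidate, not that a criterion will select it. The theorem also locates the threshold for logistic regression of the labels on the embedding, since the maximum likelihood estimate exists exactly when no nonzero $z\in V_m$ has all $c_iz_i\ge0$.

### 2.1. The cost of a misclassified node

**Theorem 2.2.** *Assume (1), (2) and $\mu>1$. The smallest fraction of nodes misclassified by a member of $\mathcal E_2$ converges in probability to*
$$r_*(\mu)=\inf_{b\in\mathbb R}\mathbb P\Big(\mathsf c\big(Z+b\mathsf w+\sqrt{\mu^2-1}\,\mathsf x\big)<0\Big).$$
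*For all $\pi_1,\pi_2$ and every law of $\Theta$ as above,*
$$\lim_{\mu\to\infty}\frac{\alpha_*(\mu)}{r_*(\mu)}=\mathrm e .$$

The first assertion reflects the known Gaussian behavior of an outlier eigenvector; see, for example, [8]. The second says that, for a strong signal, removing all the errors of the two-dimensional method takes $\mathrm e$ eigenvectors per error.

### 2.2. The shape of the projected cube

**Theorem 2.3.** *Assume (1)–(3), and let $I\subset(-2,2)$ be a nonempty open interval. There is $\gamma>0$ such that whp*
$$\|z\|_1\ge\gamma\sqrt n\,\|z\|$$
*for every $z$ orthogonal to all eigenvectors of $M$ with eigenvalues in $I$.*

The support function of $U_m[-1,1]^n$ is $p\mapsto\|U_m^Tp\|_1$. So for $m\le(1-\eta)n$, the projected cube lies between Euclidean balls of radii $\gamma\sqrt n$ and $\sqrt n$. Also, the upper and lower halves of the spectrum split $\mathbb R^n$ into two orthogonal subspaces on which the $\ell_1$ and $\ell_2$ norms are equivalent, as in Kashin's theorem [18].

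### 2.3. Sparser matrices

Without assumption (3), the same number $\alpha_*$ is the threshold for separating almost all nodes with a margin.

**Theorem 2.4.** *Assume (1) and (2). Fix $0<\eta<\min(\alpha_*,1-\alpha_*)$, and let $m_+=\lceil(\alpha_*+\eta)n\rceil$ and $m_-=\lfloor(\alpha_*-\eta)n\rfloor$.*

*(a) For some $\gamma>0$, whp there is a unit vector $z\in V_{m_+}$ with $c_iz_i\ge\gamma/\sqrt n$ for all but $o(n)$ indices.*

*(b) For every $\gamma>0$ there is $\delta>0$ such that whp every unit vector $z\in V_{m_-}\cup V_{m_+}^\perp$ with $\|z\|_1\ge\gamma\sqrt n$ has $c_iz_i<0$ for at least $\delta n$ indices.*

## 3. Applications to block models

### 3.1. The degree-corrected stochastic block model

Let $A$ be the adjacency matrix of a degree-corrected block model [17], with independent edges and
$$\mathbb P(A_{ij}=1)=\frac{\lambda_n}{n}\,\theta_i\theta_j\Big(1+\frac{\mu\,\bar c_i\bar c_j}{\sqrt{\lambda_n}}\Big),\quad i<j,\qquad \log n\ll\lambda_n\ll n. \tag{3.1}$$
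Let $D$ be the diagonal matrix of node degrees.

**Theorem 3.1.** *The matrix $M=\sqrt{\lambda_n}\,D^{-1/2}AD^{-1/2}$ satisfies (1) and (2) with $d=\lambda_n/\xi^2$. Thus Theorems 2.2 and 2.4 apply, and Theorems 2.1 and 2.3 apply if $\lambda_n\ge n^\varepsilon$.*

Multiplying the eigenvectors by $D^{1/2}$, as in [19], changes no signs and does not affect Theorem 2.1.

### 3.2. The stochastic block model

Now let $\theta_i\equiv1$. Let $L_\tau$ be the normalized Laplacian of $A+\tau\mathbf 1\mathbf 1^T$ used in [19], where $\tau=\varepsilon_0\lambda_n/n$ and $\varepsilon_0$ is fixed.

**Theorem 3.2.** *The conclusions of Theorem 3.1 also hold for $A/\sqrt{\lambda_n}$ and for $(1+\varepsilon_0)\sqrt{\lambda_n}\,L_\tau$. If $\pi_1=\pi_2$, then $\alpha_*$ solves*
$$Q_\mu(\alpha)=\alpha+\alpha(1-\alpha)\frac{v}{\varphi(v)},\qquad v=\Phi^{-1}(1-\alpha). \tag{3.2}$$

At $\mu=0$, equation (3.2) gives Cover's value $1/2$. For every $\mu>0$ we have $Q_\mu(1/2)>1/2$, so $\alpha_*<1/2$. This includes the range $\mu\le1$, where the communities produce no outlying eigenvalue.

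### 3.3. Subpolynomial degrees

Assumption (3) cannot be removed from Theorem 2.3.

**Theorem 3.3.** *Let $M$ be the matrix of Theorem 3.1, or $A/\sqrt{\lambda_n}$ with $\theta_i\equiv1$. If $\lambda_n=n^{o(1)}$, then for every $\alpha\in(0,1)$,*
$$\min\big\{\|z\|_1/\sqrt n:\ z\in V_{\lfloor\alpha n\rfloor},\ \|z\|=1\big\}\to0\quad\text{in probability}.$$

We do not know whether Theorem 2.1 remains true in this regime. We also do not treat $\mu$ growing with $n$; in Theorem 2.2 the limit in $n$ is taken first.

### 3.4. Theoretical comparisons

Thresholds for a random subspace to meet a cone are known for uniformly distributed subspaces [3], and are universal over matrices with independent entries [4, 22]. Spectral subspaces of a random graph belong to neither class. For structured matrices, Dudeja, Sen and Lu [13] prove universality of first-order algorithms and of strongly convex estimators. Such results describe empirical distributions, which cannot distinguish $o(n)$ sign errors from none.

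Our overall plan, to build an approximate certificate by message passing and then make it exact, follows Bayati, Lelarge and Montanari [4]. We use the state evolution theorem of Wang, Zhong and Fan [26], in an operator form related to the viewpoint of [16]. The fixed-point map is of the orthogonal message passing type [12, 20], and its contraction is in the spirit of [6]. The measure $\nu$ is the known spectral measure in the direction of a spike [21].

Delocalization results such as [24] concern one eigenvector at a time; see [23] for uncertainty bounds derived from them. Theorem 2.3 controls all linear combinations of linearly many eigenvectors. Its proof combines color coding [2], the relation between paths and Chebyshev polynomials [25], and a decomposition into scales as in [14]. Theorem 3.3 parallels the existence of compressible vectors in kernels of sparse matrices [15].

## 4. Numerical values

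The table gives rounded solutions of (3.2), together with $r_*=\Phi(-\sqrt{\mu^2-1})$, for the balanced stochastic block model.

| $\mu$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\alpha_*$ | 0.5 | 0.24 | 0.064 | 0.0053 |
| $r_*$ | – | – | 0.042 | 0.0023 |

At the detection threshold $\mu=1$, about a quarter of all eigenvectors are needed.

## Appendix A. Proof of results in Section 2

We use three preliminary facts.

First, by Wigner's theorem the empirical spectral distribution of $W$ converges to $\rho$. Hence so does that of $M$.

Second, let $H$ be symmetric with independent centered entries, $\mathbb EH_{ij}^2\le1/n$ and $|H_{ij}|\le1/p$, where $2\le p\le n^{1/13}$. By [5, Section 2],
$$\mathbb P\big(\|H\|>2+C\sqrt{\log n}/p+t\big)\le2\exp(-p^2t^2/C).$$
It follows that for each fixed $\eta>0$,
$$\mathbb P(\|W\|>2+\eta)=O(n^{-2}). \tag{A.1}$$

Third, let $H,L$ be symmetric, let $\Pi$ project onto a subspace containing the range of $L$, and let $\zeta\notin\mathbb R$. The resolvent identity and the formula $(H+L-\zeta)^{-1}L=I-(H+L-\zeta)^{-1}(H-\zeta)$ give
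$$\|(H+L-\zeta)^{-1}y-(H-\zeta)^{-1}y\|\le\Big(1+\frac{\|H\|+|\zeta|}{|\operatorname{Im}\zeta|}\Big)\|\Pi(H-\zeta)^{-1}y\|. \tag{A.2}$$
This bound does not involve $\|L\|$. We combine it with the uniform density of linear combinations of the functions $(t-\zeta)^{-1}$ in $C_0(\mathbb R)$.

### A.1. The threshold equation

Let $\Delta=(\pi_1\pi_2)^{-1/2}$, $w_0=\operatorname{ess\,inf}\mathsf w$ and $F(t)=\mathbb E\Phi(-\mathsf wt)$.

**Lemma A.1.** *The number $b=b(v)$ is unique and continuous in $v$, and (2.2) has a root $v\ge0$. As $v\to\infty$,*
$$\frac{q(v)}{1-q(v)}=v^2+\frac{8}{\Delta^2w_0^2}+o(1), \tag{A.3}$$
*and both $\alpha(v)$ and $\inf_b\mathbb P(\mathsf cS<0)$ equal $(2+o(1))\sqrt{\pi_1\pi_2}\,F(v\Delta/2)$.*

*Proof.* Put $t_1=b+v\sqrt{\pi_2/\pi_1}$ and $t_2=v\Delta-t_1$. In community $k$, the variable $\mathsf cS$ is distributed as $Z+\mathsf wt_k$ given $\mathsf w$. With $H(t)=\mathbb E[\mathsf w\max(-Z-\mathsf wt,0)]$, we have
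$$\mathbb P(\mathsf cS<0)=\pi_1F(t_1)+\pi_2F(t_2),\qquad \mathbb E[\mathsf wS_-]=\pi_1H(t_1)-\pi_2H(t_2).$$
The function $H$ is continuous and strictly decreasing from $\infty$ to $0$. So $b(v)$ exists, is unique and is continuous. At $b(v)$ we have $a_-=\Delta\pi_kH(t_k)$ for $k=1,2$, and $a_+=v+a_-$.

As $t\to\infty$, we have $\varphi(t)/\Phi(-t)=t+t^{-1}-2t^{-3}+O(t^{-5})$. Also, the law of $\mathsf w$ reweighted by $\Phi(-\mathsf wt)/F(t)$ concentrates at $w_0$. Therefore
$$\frac{F(t)}{H(t)}=t+\frac{2+o(1)}{w_0^2t},\qquad -\frac{F'(t)}{F(t)}=(w_0^2+o(1))t .$$
In particular, locally uniformly in $\sigma$,
$$F\big(t+\sigma/(w_0^2t)\big)/F(t)\to\mathrm e^{-\sigma}. \tag{A.4}$$

Let $t=v\Delta/2$ and write $t_{1,2}=t\pm\sigma/(w_0^2t)$. The ratio $H(t_1)/H(t_2)$ is decreasing in $\sigma$ and tends to $\mathrm e^{-2\sigma}$. Hence $\sigma\to\frac12\log(\pi_1/\pi_2)$ at $b(v)$. This value minimizes $\pi_1\mathrm e^{-\sigma}+\pi_2\mathrm e^{\sigma}$, which is the limit of $\mathbb P(\mathsf cS<0)/F(t)$. By (A.4) and the monotonicity of $F$, large $|\sigma|$ can be ignored in the infimum over $b$. This proves both claims about probabilities.

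Next,
$$\frac{\alpha}{a_-}=\frac1\Delta\sum_{k=1}^2\frac{F(t_k)}{H(t_k)}=v+\frac{8+o(1)}{\Delta^2w_0^2v}.$$
Since $q/(1-q)=(\alpha/a_-)(v+a_-)/(1-\alpha)$, and $\alpha,a_-$ decay exponentially, (A.3) follows.

At $v=0$ we have $a_+=a_-$, so $q=\alpha$. On $(-2,2)$ the density $d\nu/d\rho$ is nondecreasing, with $\rho$-integral at most one, so $Q_\mu(\alpha)\ge\alpha$. As $v\to\infty$, we have $q(v)\to1$, whereas $Q_\mu(\alpha(v))\to\nu((2,\infty))<1$. By continuity, (2.2) has a root. ∎

### A.2. The limiting operator

Let $Z_1,Z_2,\ldots$ be independent standard normals, independent of $(\mathsf c,\mathsf w)$. Let $\mathcal H$ be the $L^2$ space of all these variables, and $\mathcal G$ the closed linear span of the $Z_t$. Call $\psi\in\mathcal H$ *elementary* if it is a Lipschitz function of finitely many of the variables.

There is an orthonormal basis $\psi_1=1,\psi_2,\ldots$ of $\mathcal H$ in which $\psi_t$ is an elementary function of $\mathsf c,\mathsf w,Z_1,\ldots,Z_{t-1}$. To construct it, list a countable dense set of elementary variables that includes every $Z_t$. At step $t\ge2$, apply Gram–Schmidt to the first listed variable that has the required dependence and is not yet in the span. Such a variable exists, since $Z_{t-1}$ qualifies. Every listed variable eventually enters the span.

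Define an isometry $G:\mathcal H\to\mathcal H$ with range $\mathcal G$ by $G\psi_t=Z_t$, and let
$$TY=(G+G^*)Y+\mu\langle\mathsf x,Y\rangle\mathsf x .$$
For $R\perp\mathcal G$, let $\mathcal H_R$ be the closed span of $R,GR,G^2R,\ldots$. Since $G^*R=0$ and $G^*G=I$, these vectors are orthogonal, and $G+G^*$ acts on them as the adjacency operator of a half-line. Its spectral measure at $R$ is therefore $\|R\|^2\rho$. Orthogonal vectors $R,R'\perp\mathcal G$ give orthogonal spaces $\mathcal H_R,\mathcal H_{R'}$. We obtain two facts.

- If $R\perp\mathcal G$ and $R\perp\mathsf x$, then $\mathcal H_R$ is $T$-invariant, and $T$ has spectral measure $\|R\|^2\rho$ at $R$.
- The space $\mathcal H_{\mathsf x}$ is $T$-invariant, and $T$ has spectral measure $\nu$ at $\mathsf x$. Indeed, the Stieltjes transform of this spectral measure is $s_\rho/(1+\mu s_\rho)$, where $s_\rho$ is that of $\rho$.

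To connect $T$ with $M$, define vectors in $\mathbb R^n$ recursively by
$$z_t=W\psi_t^{(n)}-\sum_{s<t}\langle Z_s,\psi_t\rangle\,\psi_s^{(n)}. \tag{A.5}$$
Here $\psi^{(n)}$ denotes the function $\psi$ applied coordinatewise to $(c,w,z_1,z_2,\ldots)$. By Gaussian integration by parts, $\langle Z_s,\psi_t\rangle=\mathbb E[\partial\psi_t/\partial Z_s]$.

We use the following case of [26, Theorem 2.4]. Let $W$ be symmetric, with zero diagonal and independent centered entries of variance $(1+o(1))/n$, uniformly. Suppose that $n\max_{i,j}\mathbb E|W_{ij}|^p\to0$ for all $p\ge3$, and that almost surely $\|W\|$ is eventually bounded by a constant. Then for orthonormal Lipschitz $\psi_t$ and each fixed $t$, the empirical law of the rows of $(c,w,z_1,\ldots,z_t)$ converges almost surely, in Wasserstein-2 distance, to the law of $(\mathsf c,\mathsf w,Z_1,\ldots,Z_t)$. The hypotheses follow from assumption (1) and (A.1).

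For a sequence of random vectors $y\in\mathbb R^n$, write $y\rightsquigarrow Y$ if
$$n^{-1/2}\|y-\psi^{(n)}\|\to\|Y-\psi\|\quad\text{in probability, for every elementary }\psi .$$
The theorem just quoted gives $\psi^{(n)}\rightsquigarrow\psi$. Approximation by elementary variables shows that the relation $\rightsquigarrow$ is linear, commutes with coordinatewise Lipschitz maps, and implies convergence of normalized inner products and joint empirical laws. By a diagonal argument, every $Y\in\mathcal H$ is the limit of some sequence $y$.

Let $\|y\|_{(t)}$ denote the Euclidean norm of the $\lfloor t\rfloor$ coordinates of $y$ that are largest in absolute value. If $y\rightsquigarrow Y$, approximating $Y$ by a bounded elementary variable shows that
$$\text{for every }\eta>0\text{ there is }\delta>0\text{ with }\|y\|_{(\delta n)}\le\eta\sqrt n\text{ whp}. \tag{A.6}$$

**Lemma A.2.** *Let $y\rightsquigarrow Y$. Then $g(W)y\rightsquigarrow g(G+G^*)Y$ for every continuous $g$. If also $Y\perp\mathcal H_{\mathsf w}$ and $g$ has compact support, then $g(M)y\rightsquigarrow g(T)Y$. Finally, $\sqrt n\,u_1\rightsquigarrow\mathsf w$ for a suitable choice of sign.*

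*Proof.* Equation (A.5) says that $W\psi_t^{(n)}\rightsquigarrow(G+G^*)\psi_t$. By linearity, density and (A.1), we get $Wy\rightsquigarrow(G+G^*)Y$. Polynomial approximation gives the first claim. In the same way, $g(M_0)y\rightsquigarrow g(T)Y$ for $M_0=M-\beta\hat w\hat w^T$.

If $Y\perp\mathcal H_{\mathsf w}$, then $n^{-1/2}\hat w^T(M_0-\zeta)^{-1}y\to\langle\mathsf w,(T-\zeta)^{-1}Y\rangle=0$. The second claim now follows from (A.2). The last holds because $\|M_0\|$ is bounded whp and $\beta\to\infty$. ∎

### A.3. Vectors with the correct signs

Fix any root $v\ge0$ of (2.2), with its associated $b,\alpha,q,a_\pm$. Any unit vector $Z\in\mathcal G$ can serve as the Gaussian variable in (2.1). Since $S_+-S_-=S$, there is a single function $R=R(Z)$ of $(\mathsf c,\mathsf w,Z)$ with
$$S_+=b\mathsf w+a_+\mathsf x+(1-\alpha)Z+R,\qquad S_-=a_-\mathsf x-\alpha Z+R. \tag{A.7}$$
The definitions of $b$ and $a_-$ give $R\perp\mathsf w,\mathsf x$. Integration by parts gives $\mathbb E[ZS_-]=-\alpha$, so $R\perp Z$. Elements of $\mathcal G$ orthogonal to $Z$ are independent of $R$, so $R\perp\mathcal G$.

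Since $S_+S_-=0$, equation (A.7) gives $\|R\|^2+a_+a_-=\alpha(1-\alpha)$. Together with $q/(1-q)=\alpha a_+/((1-\alpha)a_-)$, this yields
$$a_+^2\frac{1-q}{q}+\|R\|^2\frac{1-\alpha}{\alpha}=(1-\alpha)^2,\qquad a_-^2\frac{q}{1-q}+\|R\|^2\frac{\alpha}{1-\alpha}=\alpha^2. \tag{A.8}$$

Next, $\partial R/\partial Z=\alpha-1_{\{\mathsf cS<0\}}$ has second moment $\alpha(1-\alpha)$. Expand $R$ in orthonormal Hermite polynomials of $Z$, with coefficients $r_k(\mathsf c,\mathsf w)$. For unit vectors $Z,Z'\in\mathcal G$ with inner product $\varrho$, the inequality $1-\varrho^k\le k(1-\varrho)$ gives
$$\|R(Z)-R(Z')\|^2=2\sum_k(1-\varrho^k)\mathbb Er_k^2\le\alpha(1-\alpha)\|Z-Z'\|^2. \tag{A.9}$$

**Lemma A.3.** *Let $J$ be an open half-line with endpoint in $(-2,2)$.*

*(a) If $\rho(J)>\alpha$ and $\nu(J)>q$, there are $\kappa>0$, $f,h\in C_c(J)$ and a unit vector $Z\in\mathcal G$ such that*
$$S_++\kappa\mathsf x=b\mathsf w+f(T)\mathsf x+h(T)R .$$

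*(b) If $\rho(J)>1-\alpha$ and $\nu(J)>1-q$, there are such $\kappa,f,h,Z$ with*
$$S_-+\kappa\mathsf x=f(T)\mathsf x+h(T)R .$$

*Proof.* (a) By approximating $1_J/\nu(J)$ and $1_J/\rho(J)$, choose $f_0,h\in C_c(J)$ with $\int f_0\,d\nu=\int h\,d\rho=1$ and
$$\sigma_f^2:=\int(f_0-1)^2d\nu<\frac{1-q}q,\qquad \sigma_h^2:=\int(h-1)^2d\rho<\frac{1-\alpha}\alpha .$$
We have $\sigma_f>0$, because $\nu(J)<1$. By (A.8), there is $\kappa>0$ with
$$(a_++\kappa)^2\sigma_f^2+\|R\|^2\sigma_h^2=(1-\alpha)^2 .$$
Note that $\|R\|$ does not depend on the choice of $Z$. Define
$$\Psi(Z)=\frac{(a_++\kappa)(f_0(T)-I)\mathsf x+(h(T)-I)R(Z)}{1-\alpha}.$$
The first term of the numerator lies in $\mathcal H_{\mathsf x}$ and is orthogonal to $\mathsf x$. The second lies in $\mathcal H_{R(Z)}$ and is orthogonal to $R(Z)$. So the two terms are orthogonal, and both lie in $\mathcal G$. By the choice of $\kappa$, the map $\Psi$ sends the unit sphere of $\mathcal G$ to itself.

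The difference $R(Z)-R(Z')$ is orthogonal to $\mathcal G$ and to $\mathsf x$. Hence (A.9) gives
$$\|\Psi(Z)-\Psi(Z')\|^2=\frac{\sigma_h^2\|R(Z)-R(Z')\|^2}{(1-\alpha)^2}\le\frac{\alpha\sigma_h^2}{1-\alpha}\|Z-Z'\|^2 .$$
Thus $\Psi$ is a strict contraction of a complete metric space, and it has a fixed point. Substituting $Z=\Psi(Z)$ into (A.7) proves (a), with $f=(a_++\kappa)f_0$.

(b) Choose instead $\sigma_f^2<q/(1-q)$ and $\sigma_h^2<\alpha/(1-\alpha)$. By the second identity in (A.8), there is $\kappa>0$ with $(a_-+\kappa)^2\sigma_f^2+\|R\|^2\sigma_h^2=\alpha^2$. In $\Psi$, replace $a_+$ by $a_-$ and the denominator by $-\alpha$. The squared Lipschitz constant is then at most $(1-\alpha)\sigma_h^2/\alpha<1$, and the same argument applies. ∎

### A.4. Proofs of the theorems

*Proof of Theorem 2.4.* Write $\alpha=\alpha_*$. By (2.2), Lemma A.3(a) applies to $J=(\tau_{\alpha+\eta/2},\infty)$. Take $r\rightsquigarrow R$ and put
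$$y^+=b\sqrt n\,u_1+f(M)x+h(M)r .$$
By the semicircle law, $y^+\in V_{m_+}$ whp. Both $\mathsf x$ and $R$ are orthogonal to $\mathcal H_{\mathsf w}$, so Lemma A.2 gives $y^+\rightsquigarrow S_++\kappa\mathsf x$.

Likewise, Lemma A.3(b) with $J=(-\infty,\tau_{\alpha-\eta/2})$ gives a vector $y^-$ that lies in $V_{m_-}^\perp$ whp and has a limit of the form $S_-+\kappa\mathsf x$.

We have $\mathsf cS_\pm\ge0$, and $\mathsf c\mathsf x$ is bounded below by a positive constant. So both limits $Y$ satisfy $\mathsf cY\ge\kappa_0$ for some $\kappa_0>0$. For $y=y^\pm$, define $\bar y_i=c_i\max(c_iy_i,\kappa_0)$. Then $\|y-\bar y\|=o_P(\sqrt n)$. Normalizing $y^+$ proves (a).

A unit vector $z\in V_{m_-}\cup V_{m_+}^\perp$ is orthogonal to one of the two vectors $y^\pm$; call it $y$. Let $B=\{i:c_iz_i<0\}$. Then
$$0=z^Ty\ge\kappa_0\big(\|z\|_1-\sqrt{|B|}\big)-\|\bar y\|_{(|B|)}-\|y-\bar y\| .$$
By (A.6), for small enough $\delta$ the right side is whp positive for all $z$ with $\|z\|_1\ge\gamma\sqrt n$ and $|B|\le\delta n$. This proves (b). ∎

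*Proof of Theorem 2.1.* We may assume that $\eta$ is small. Whp, $V_{m_-}$ is orthogonal to the eigenvectors with eigenvalues in $(-2,\tau_\alpha)$, and $V_{m_+}^\perp$ to those with eigenvalues in $(\tau_\alpha,2)$. By Theorems 2.3 and 2.4(b), every nonzero vector $z$ in either space has $c_iz_i<0$ for at least $\delta n$ indices.

If $m\le m_-$ and $e\in\mathcal E_m$, a supporting hyperplane at $U_me$ gives a nonzero $z\in V_m\subset V_{m_-}$ with $e_iz_i\ge0$ for all $i$. Then $e_i\ne c_i$ whenever $c_iz_i<0$. This proves (b).

Suppose that no $z\in V_{m_+}$ has all $c_iz_i>0$. Separating $V_{m_+}$ from this open orthant gives a nonzero $z\in V_{m_+}^\perp$ with all $c_iz_i\ge0$, which we have excluded. So there is $z\in V_{m_+}$ with all $c_iz_i>0$. The linear functional it defines is maximized over the cube only at $c$. Hence $U_mc$ is an extreme point for every $m\ge m_+$, proving (a). ∎

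The proof applies to every root of (2.2). Since matrices satisfying (1)–(3) exist, all roots give the same $\alpha_*$.

*Proof of Theorem 2.2.* Take $g\in C_c((2,\infty))$ with $g(\mu+1/\mu)=1$. The largest eigenvalue of $M$ diverges, and the third is at most $\|W+E\|$. So $g(M)x$ is a multiple of $u_2$ whp.

The limit $g(T)\mathsf x$ lies in $\mathcal H_{\mathsf x}$. Its squared norm and its inner product with $\mathsf x$ both equal $1-\mu^{-2}$. It is therefore a nonzero multiple of $Z+v_0\mathsf x$, where $Z\in\mathcal G$ is a unit vector and $v_0=\sqrt{\mu^2-1}$. Thus $V_2$ has a basis with limits $\mathsf w$ and $Z+v_0\mathsf x$.

No nontrivial combination of these two variables has an atom at zero. By compactness of the circle, the fractions of sign errors and of zero coordinates converge uniformly over all combinations. Each member of $\mathcal E_2$ agrees with the nonzero signs of some combination, and each combination agrees in this way with some member of $\mathcal E_2$.

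Combinations with a positive coefficient on $Z+v_0\mathsf x$ give the infimum $r_*$, and $r_*\le\min(\pi_1,\pi_2)$ by letting $b\to\pm\infty$. A zero coefficient gives $\pi_1$ or $\pi_2$. A negative coefficient gives $\sum_k\pi_k\mathbb E\Phi(\mathsf wt_k)$ with $t_1+t_2>0$, which is at least $\min(\pi_1,\pi_2)$. This proves the first claim.

For $\mu\ge2$ we have $1-Q_\mu(\alpha)=\mu^{-2}(1-O(\alpha))$, uniformly. So as $\mu\to\infty$, any root of (2.2) has $q(v)\to1$, and hence $v\to\infty$. Since $v^2\alpha(v)\to0$, equation (A.3) gives
$$v_0^2=v^2+\frac8{\Delta^2w_0^2}+o(1).$$
For $t=v\Delta/2$ and $t_0=v_0\Delta/2$, this reads $t_0=t+(1+o(1))/(w_0^2t)$. By Lemma A.1 and (A.4),
$$\alpha_*/r_*=(1+o(1))F(t)/F(t_0)\to\mathrm e .\qquad∎$$

## Appendix B. Proof of Theorem 2.3

We show that the spectral measure of every sparse vector is close to a measure with a polynomial density of bounded degree with respect to $\rho$. Such a measure cannot avoid $I$. From Appendix A we use only (A.1), (A.2), (A.6) and Lemma A.2.

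Here *typically* means with probability $1-O(1/n)$. A *block* is a matrix $X=\Pi W\Pi'$, where $\Pi,\Pi'$ are deterministic projections onto disjoint sets of coordinates. The entries of a block are independent. By (A.1) and Bernstein's inequality, typically $\|X\|\le3$ and every row of $X$ has $\ell_1$ norm at most $C\sqrt d$. For fixed vectors $p,y$ of bounded norm and fixed $\eta>0$, Bernstein's inequality also gives
$$\mathbb P(|p^TXy|>\eta)\le2\exp\Big(-c_\eta\min\Big\{n,\frac{\sqrt d}{\|p\|_\infty\|y\|_\infty}\Big\}\Big). \tag{B.1}$$

A *family* is a sequence of possibly random sets $\mathcal Y\subset\mathbb R^n$ that typically lie in a ball of fixed radius. Let $s,h$ be deterministic sequences.

- $\mathcal Y$ is *$s$-flat* if, for every $\eta>0$ and every sequence $t=o(s)$, typically $\sup_{y\in\mathcal Y}\|y\|_{(t)}\le\eta$.
- $\mathcal Y$ is *$h$-small* if, for every $\eta>0$, it typically has an $\eta$-net of size $\exp(o(h))$.

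We will use the following *diagonal principle*. Suppose that an event becomes harder to satisfy as $t$ grows, and holds typically for every $t=o(s)$. Then it holds typically for $t=\gamma s$, for some fixed $\gamma>0$. Otherwise, choose increasing $n_j$ at which the failure probability for $t=s/j$ exceeds $j/n_j$. These choices define a sequence $t=o(s)$ that contradicts the hypothesis.

Put $\ell=d^{1/8}$. Let $\Sigma_t$ be the set of vectors in the unit ball with at most $t$ nonzero coordinates. For $1\le t\le n$ and fixed $\eta$, every subset of $\Sigma_t$ has an $\eta$-net of size $\exp(O(t\log(\mathrm en/t)))$. We rank coordinates in decreasing order of absolute value.

**Lemma B.1.** *Let $1\le s\le h\le n$, and put $s'=\min(n,s\sqrt d)$ and $a=h^2/(sd)$. Let $\mathcal Y$ be $s$-flat, $h$-small and independent of a block $X$.*

*(a) For fixed $\gamma>0$, setting the $\lfloor\gamma a\rfloor$ largest coordinates of each vector of $X\mathcal Y$ to zero gives an $s'$-flat family.*

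*(b) If $h=s$, then $X\mathcal Y$ itself is $s'$-flat and $s'$-small.*

*Proof.* Fix $\eta>0$. Take an $\eta$-net of $\mathcal Y$, and remove the largest coordinates of its members using the diagonal principle. Typically this gives a set $\mathcal N$, independent of $X$, with three properties:

- it consists of $\exp(o(h))$ vectors of bounded norm;
- each $y\in\mathcal N$ has $\|y\|_\infty\le C_\eta s^{-1/2}$;
- every member of $\mathcal Y$ is within $2\eta$ of $\mathcal N$.

The norm of the coordinates in a given range of ranks is a 1-Lipschitz function of a vector. So, at the cost of an error $6\eta$, we may work with $\mathcal N$ and condition on it.

(a) Let $t=o(s')$. After the deletion, divide the ranks in $[1,t]$ into groups $[b,b\ell)$, with $b=1,\ell,\ell^2,\ldots$. There are at most $1+8/\varepsilon$ groups. Let $p$ be the restriction of $Xy$ to one group. Its coordinates had rank at least $\max(\gamma a,b)$ in $Xy$. Hence $p$ belongs to
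$$\mathcal P_b=\big\{p\in C\Sigma_{\min(b\ell,t)}:\ \|p\|_\infty\le C\max(a,b)^{-1/2}\big\}.$$

For fixed $p\in\mathcal P_b$ and $y\in\mathcal N$, the exponent in (B.1) is at least a constant times
$$N_b=\min\big\{n,\sqrt{ds\max(a,b)}\big\}.$$
We have $N_b\ge h$ by the definition of $a$, so $\log|\mathcal N|=o(N_b)$.

The logarithm of the size of a net of $\mathcal P_b$ is $o(n)$, because $t=o(n)$. It is also $O(b\ell\log n)$. Since $b\le s\sqrt d$,
$$b\ell\log n\le\sqrt{bs}\,d^{3/8}\log n=o(\sqrt{dsb}).$$
So this logarithm is $o(N_b)$ as well. Finally, $N_b\ge n^{\varepsilon/2}$.

A union bound now shows that, for every fixed $\eta'>0$, typically $|p^TXy|\le\eta'$ on $\mathcal P_b\times\mathcal N$. The restriction $p$ of $Xy$ satisfies $\|p\|^2=p^TXy$. Summing over the groups proves (a).

(b) Here $a=s/d$. For $y\in\mathcal N$, the bound on the rows of $X$ gives $\|Xy\|_\infty\le CC_\eta\sqrt{d/s}$. The deleted coordinates therefore have norm at most $CC_\eta\sqrt\gamma$, which is below $\eta$ for small $\gamma$. Together with (a), this proves flatness. Smallness follows from $\|X\|\le3$ and $s\le s'$. ∎

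**Lemma B.2.** *There is $k_0=k_0(\varepsilon)$ such that, for fixed $k\ge k_0$, independent blocks $X_1,\ldots,X_k$ and $t=o(n)$, the family $X_k\cdots X_1\Sigma_t$ is $n$-flat.*

*Proof.* Let $k_*=\lceil2/\varepsilon\rceil$. By Lemma B.1(b), a family that is both $s$-flat and $s$-small becomes $n$-flat after multiplication by $k_*$ or more further independent blocks.

We show by induction on $j$ that the conclusion holds when $t<\ell^j$, $t=o(n)$ and $k\ge k_*+j$. For $j=0$ the family is $\{0\}$.

Now let $t<\ell^{j+1}$ and $k\ge k_*+j+1$. Write $y\in\Sigma_t$ as $y'+y''$, where $y'$ contains the coordinates of rank less than $\ell^j$. The induction hypothesis handles $y'$.

Put $s=\min(n,\ell^j)$ and $h=\min(n,s\ell^2)$. The vectors $y''$ satisfy $\|y''\|_\infty\le s^{-1/2}$, so they form an $s$-flat family. It is $h$-small by the net bound for $\Sigma_t$. In Lemma B.1 we then have $a\le s/\ell^4$ and $s'\ge h$. Part (a) of that lemma gives
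$$X_1y''=p+r,$$
where typically $p\in3\Sigma_a$, and the vectors $r$ form an $s'$-flat family.

Since $a<\ell^j$ and $a=o(n)$, the induction hypothesis applies to $p$ and the remaining $k-1$ blocks. The family of vectors $r=X_1y''-p$ is $h$-small, because both terms range over $h$-small families. It is thus $s'$-flat and $s'$-small, and it depends only on $X_1$. The remaining blocks make it $n$-flat.

A sum of finitely many $n$-flat families is $n$-flat, so the induction is complete. Take $j=\lfloor8/\varepsilon\rfloor+1$, for which $\ell^j>n$. ∎

Let $P_0=1$, $P_1(t)=t$ and $P_{k+1}=tP_k-P_{k-1}$. These are the orthonormal polynomials of $\rho$.

**Lemma B.3.** *For each $k\ge k_0$ and $\eta>0$ there is $\delta>0$ such that whp $|y^TP_k(W)y|\le\eta$ for all $y\in\Sigma_{\delta n}$.*

*Proof.* Let $(B_k)_{ij}$ be the sum of $W_{i_0i_1}\cdots W_{i_{k-1}i_k}$ over distinct $i_0,\ldots,i_k$ with $i_0=i$ and $i_k=j$. Thus $B_0=I$ and $B_1=W$. Color the nodes independently and uniformly with the $N=k+1$ colors $0,\ldots,k$. Let $\Pi_l$ project onto color $l$, and let $\mathbb E_\chi$ average over colorings. Then
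$$B_k=N^{k+1}\,\mathbb E_\chi[\Pi_0W\Pi_1\cdots W\Pi_k]. \tag{B.2}$$

We first compare $B_k$ with $P_k(W)$, for any $k\ge1$. In $WB_k$, the new initial node is either outside the path or equal to one of $i_1,\ldots,i_k$. Therefore
$$WB_k=B_{k+1}+N^{k+1}\sum_{l=1}^k\mathbb E_\chi[\Lambda_l\,\Pi_lW\Pi_{l+1}\cdots W\Pi_k],$$
where $\Lambda_l$ is the diagonal part of $\Pi_lW\Pi_0W\Pi_1\cdots W\Pi_l$.

For a node $i$ of color 1, the entry $(\Lambda_1)_{ii}$ is the sum of $W_{ij}^2$ over the nodes $j$ of color 0. Bernstein's inequality gives $\|\Lambda_1-\Pi_1/N\|\to0$ in probability.

For $l\ge2$, the blocks in $\Lambda_l$ use different pairs of colors, so they are independent given the coloring. Condition on all but the first block, and apply (B.1) with $p$ a coordinate vector. The exponent is at least of order $\sqrt d$, so a union bound gives $\|\Lambda_l\|\to0$ in probability.

All these matrices are bounded when $\|W\|\le3$, so we may average over colorings. Since $N^k\mathbb E_\chi[\Pi_1W\cdots W\Pi_k]=B_{k-1}$, we obtain $\|WB_k-B_{k+1}-B_{k-1}\|\to0$. By induction, $\|P_k(W)-B_k\|\to0$ in probability.

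Now let $k\ge k_0$, $t=o(n)$ and $\eta'>0$. For any sequence of colorings, Lemma B.2 shows that typically
$$\sup_{y\in\Sigma_t}|y^T\Pi_0W\Pi_1\cdots W\Pi_ky|\le\eta' .$$
Taking the worst sequence shows that the failure probability is $O(1/n)$ uniformly over colorings. By Markov's inequality, typically the bound fails for at most a fraction $\eta'$ of the colorings. For those, the supremum is at most $3^k$ when $\|W\|\le3$.

Choosing $\eta'$ small and using (B.2), we find that typically $|y^TB_ky|\le\eta/2$ on $\Sigma_t$. The diagonal principle extends this to $t=\delta n$ for some $\delta>0$. ∎

*Proof of Theorem 2.3.* Choose a nonzero $g\in C_c(I)$ with $0\le g\le1$. Consider the probability measures $\sigma$ on $[-3,3]$ with $\int P_k\,d\sigma=0$ for all $k\ge k_0$. Each has the same moments as $p\,d\rho$, where $p=\sum_{k<k_0}(\int P_k\,d\sigma)P_k$, and so equals $p\,d\rho$. A nonzero polynomial has finitely many zeros, so $\int g\,d\sigma>0$.

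By weak compactness, there are $\gamma_0,\eta>0$ and $k_1$ with the following property. Every probability measure $\sigma$ on $[-3,3]$ with $|\int P_k\,d\sigma|\le\eta$ for $k_0\le k\le k_1$ satisfies $\int g\,d\sigma\ge2\gamma_0$. Applying this to spectral measures of $W$ and using Lemma B.3, we get $\delta>0$ such that whp
$$y^Tg(W)y\ge2\gamma_0\quad\text{for all unit vectors }y\in\Sigma_{\delta n}.$$

We now pass from $W$ to $M$. By Lemma A.2, the real and imaginary parts of $(W-\zeta)^{-1}x$ and $(W-\zeta)^{-1}w$ satisfy (A.6). Let $\Pi$ project onto the span of $x/\sqrt n$ and $\hat w$, which are asymptotically orthonormal. Then $\sup_{y\in\Sigma_{\delta n}}\|\Pi(W-\zeta)^{-1}y\|$ can be made arbitrarily small whp by decreasing $\delta$. The term $E$ changes resolvents by $o_P(1)$ in norm. Approximating $g$ by resolvents and applying (A.2), we obtain, for a smaller $\delta$, whp
$$y^Tg(M)y\ge\gamma_0\|y\|^2\quad\text{for all }y\in\Sigma_{\delta n}.$$

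Let $z$ be a unit vector as in the theorem, so that $g(M)z=0$. Write $z=y+r$, where $y$ contains the $\lfloor\delta n\rfloor$ largest coordinates. Then
$$\gamma_0(1-\|r\|^2)\le y^Tg(M)y=r^Tg(M)r\le\|r\|^2 .$$
Consequently
$$\frac{\gamma_0}{1+\gamma_0}\le\|r\|^2\le\|r\|_\infty\|z\|_1\le\frac{\|z\|_1}{\sqrt{\delta n}}.\qquad∎$$

## Appendix C. Proof of results in Section 3

*Proof of Theorem 3.1.* Let $D_\theta=\operatorname{diag}(\theta)$ and $W=\lambda_n^{-1/2}D_\theta^{-1/2}(A-\mathbb EA)D_\theta^{-1/2}$. By (3.1), assumption (1) holds with $d=\lambda_n/\xi^2$. Moreover,
$$\lambda_n^{-1/2}D_\theta^{-1/2}AD_\theta^{-1/2}=W+\frac\mu nxx^T+\frac{\sqrt{\lambda_n}}nww^T+E_0, \tag{C.1}$$
where $E_0$ is diagonal and $\|E_0\|=O(\sqrt{\lambda_n}/n)$.

By the Chernoff bound, $\Gamma=(\lambda_nD_\theta D^{-1})^{1/2}$ satisfies $\|\Gamma-I\|\to0$ in probability. We obtain $M$ by multiplying (C.1) by $\Gamma$ on both sides. This changes the terms of bounded norm by $o_P(1)$. So assumption (2) holds with $\hat w=\Gamma w/\|\Gamma w\|$. ∎

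*Proof of Theorem 3.2.* For $A/\sqrt{\lambda_n}$, use (C.1) directly. Adding $\tau\mathbf 1\mathbf 1^T$ to $A$ multiplies the coefficient of $ww^T$ by $1+\varepsilon_0$. The previous proof then applies with $\Gamma=\big((1+\varepsilon_0)\lambda_n(D+n\tau I)^{-1}\big)^{1/2}$.

If $\pi_1=\pi_2$, then $b=0$ and
$$\alpha=\Phi(-v),\qquad a_-=\varphi(v)-v\alpha,\qquad a_+=\varphi(v)+v(1-\alpha).$$
Thus $\alpha a_++(1-\alpha)a_-=\varphi(v)$, and (2.2) becomes (3.2). ∎

*Proof of Theorem 3.3.* Choose $g\in C_c((\tau_\alpha,2))$ with $0\le g\le1$ and $2\gamma:=\int g^2d\rho>0$. Whp the columns of $g(M)$ lie in $V_{\lfloor\alpha n\rfloor}$. Their average squared norm tends to $2\gamma$, so whp at least $\gamma n/2$ of them have squared norm at least $\gamma$. Among these, choose a column $z$ whose index $i$ satisfies $u_1(i)^2\le2/(\gamma n)$.

Whp all eigenvalues of $M$ except the first lie in $[-\mu-3,\mu+3]$, and the first is $O(\sqrt{\lambda_n})$. Fix $\eta>0$, and take a polynomial $p$, of some degree $k$, that is within $\eta$ of $g$ on this interval. The $i$th column $z'$ of $p(M)$ satisfies
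$$\|z-z'\|\le\eta+O(\lambda_n^{k/2}n^{-1/2})=\eta+o(1).$$
The vector $z'$ is supported within graph distance $k$ of $i$. All degrees are $O(\lambda_n)$ whp, so its support has size $O(\lambda_n^k)=o(n)$. Therefore $\|z\|_1\le(\eta+o(1))\sqrt n$, while $\|z\|^2\ge\gamma$. Since $\eta$ is arbitrary, the theorem follows. ∎
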